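# Almost Exact Subspace Clustering in General Position with the Optimal Number of Irrelevant Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study noiseless clustering of points on $L$ subspaces of dimension $d$, when an adversary mixes $D_1$ irrelevant features among $D$ true ones. The robust Dantzig selector is known to tolerate $O(D/d)$ irrelevant features in the random model, and its analysis needs bounds on the inradius, the incoherence and the entries of the data. We show that no metric condition is needed if a limited number of points may stay unlabeled.

For independent subspaces, with points and true features in general position, a deterministic polynomial-time algorithm tolerates $D-d-1$ irrelevant features. It labels all but $O(Ld^4)$ points and labels none wrongly. With one more irrelevant feature, no algorithm can do this. For fixed $k$, the result extends to subspaces whose $k$-th symmetric powers are independent, with $O(Ld^{4k})$ unlabeled points. For independent subspaces and clusters of equal size, order $d^{1+\delta}$ points per cluster suffice to label 99% of the data, provided $D_1/D$ is below a constant depending on $\delta$.

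## 1 Introduction

High-dimensional data often lie on a union of low-dimensional subspaces, and subspace clustering asks which points share a subspace. Sparse subspace clustering [9, 19] and nearest-neighbor methods [14] solve this problem under geometric conditions, and some guarantees allow noise or missing entries [5, 21]. A different difficulty arises when whole features have nothing to do with the subspaces and we do not know which features they are.

Qu and Xu [18] formulated this problem and proposed the robust Dantzig selector, built on the trimmed inner product of [6]. Their deterministic guarantee requires the inradius $r$ to exceed the incoherence, and requires $D_1$ to be at most of order $r^2/\|X_A\|_\infty^2$, where $X_A$ is the clean data matrix. In the fully random model, with $N$ points and sampling density $\rho$, their tolerance is of order $D\log\rho/(d\log(DN))$. They also observe that sparse data make irrelevant features hard to recognize.

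This leaves two questions. How many irrelevant features can an efficient algorithm tolerate? Does the answer depend on the metric geometry of the data?

We show that the answer is exactly $D-d-1$ for a large class of subspace arrangements in general position, if the goal is to label all but a number of points independent of $N$. The angles between subspaces and the inradii may be arbitrarily small, and points may be arbitrarily close to sparse vectors. The result does not contain that of [18], which needs fewer points and gives a guarantee for each of them.

**Related work.** Efficient robust regression methods, such as [1, 17], could be applied to each point, but they need distributional and conditioning assumptions. The closest work without metric assumptions is that of Hardt and Moitra [13]. They recover a subspace whose share of the points exceeds its share of the dimension. This does not suffice here. Among the rows, the irrelevant features may increase the rank only slightly. Among the columns, already for $L=2$, $D=2d$ and $D_1=d-1$, a cluster with half the points may span $2d-1$ of $3d-1$ dimensions. Bhaskara et al. [3] pass that threshold by tensor lifts, for randomly perturbed points.

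We use several known tools:

- submodular minimization and radial isotropic position [10], as in [13];
- the block structure of the row-space projection for independent subspaces [8];
- polynomial lifts [20] and independence of symmetric powers [4];
- leverage reduction [7], applied to blocks in the spirit of Brascamp–Lieb scaling [12].

The main idea is to cluster without identifying the irrelevant features. We discard rows only until the true features account for a constant share of the rank. The remaining rows cannot cancel the block structure, so some nearest-neighbor set contains a constant share of one cluster. Rescaling within that set raises this share repeatedly, and a rank test certifies the outcome.

## 2 Problem Setup and Method

### 2.1 Notations and model

We observe $X\in\mathbb R^{M\times N}$, where $M=D+D_1$. Columns are points and rows are features. An unknown set $A$ of $D$ rows holds the true features. The columns are partitioned into clusters $C_1,\dots,C_L$, with $L\ge2$. The true part of each point of $C_l$ lies in a $d$-dimensional subspace $S_l\subset\mathbb R^D$. The other rows are arbitrary and may depend on the true data. The algorithm knows $D,d,L$ and the integer $k$ below.

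Table 1: Symbols and notations

| Symbol | Meaning |
|---|---|
| $X_{R,B}$ | Submatrix with rows $R$ and columns $B$; a dot means all indices |
| $\Phi$ | Matrix whose rows are the degree-$k$ monomials in the rows of $X$, evaluated entrywise |
| $A_k$ | Rows of $\Phi$ that involve only true features |
| $D_k,\ M_k$ | $\binom{D+k-1}{k}$ and $\binom{M+k-1}{k}$ |
| $K$ | $L\binom{d+k-1}{k}$, which is at most $Ld^k$ |
| $\gamma$ | $2^{-k}/1000$ |

Note that $D_k/M_k\ge(D/M)^k$.

**Definition 1.** The subspaces are *$k$-independent* if the spaces $\operatorname{span}\{x^{\otimes k}:x\in S_l\}$ are linearly independent.

For $k=1$ this is ordinary independence. For any $k$, it forces the subspaces to meet pairwise only at zero, so $D\ge2d$. Conversely, subspaces that meet pairwise only at zero are $(L-1)$-independent. Indeed, the tensor product of the quotient maps by $S_j$, $j\ne l$, kills every other summand and is injective on the $l$-th.

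**Definition 2.** The true data are in *general position* if the following hold.

- **(G1)** Any set of at most $2d$ points, with at most $d$ from each cluster, has linearly independent true parts.
- **(G2)** $\operatorname{rank}X_{R,B}=\min\{|R|,\operatorname{rank}X_{A,B}\}$ for all $R\subseteq A$ and all $B$.
- **(G3)** $\operatorname{rank}\Phi_{R,B}\ge(|R|/D_k)\operatorname{rank}\Phi_{A_k,B}$ for all $R\subseteq A_k$ and all $B$.

For $k=1$, (G3) follows from (G2). Lemma 7 shows that generic points satisfy (G1), and that a generic, arbitrarily small change of the true coordinates gives (G2) and (G3).

**Definition 3.** A *correct partial clustering* is a family of disjoint sets of points, each contained in one cluster, with different sets in different clusters. Points outside these sets are *unlabeled*.

A set is *pure* if it lies in one cluster. The *purity* of $B$ for a cluster $C$ is $|B\cap C|/|B|$.

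### 2.2 Method

We use four operations on a matrix $Y$.

**Trimming.** The set $\operatorname{trim}_\lambda(Y)$ is the largest set of rows $R$ minimizing $\operatorname{rank}Y_{R,\cdot}-\lambda|R|$. This function is submodular, so the set is unique and computable in polynomial time [11].

**Core.** The set $\operatorname{core}(Y)$ consists of the columns that have a nonzero coefficient in some linear dependency. At most $\operatorname{rank}Y$ columns lie outside it.

**Slices.** Suppose $Y$ has no zero column. Let $B_1$ be the largest set of columns maximizing the ratio of size to rank. Take the other columns modulo the span of $B_1$, and repeat. This gives the principal partition $B_1,B_2,\dots$, computable in polynomial time [11]. We call its parts *slices*.

Let $m_a$ be the rank of $B_a$ in its quotient, and call $w_a=|B_a|/m_a$ its *density*. The densities decrease with $a$. Every $T\subseteq B_a$ has rank at least $|T|/w_a$ in that quotient. If $V$ is the row space of $Y$, the row space of the quotient configuration is
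$$V_a=\{v|_{B_a}:\ v\in V,\ v=0\text{ on }B_1\cup\dots\cup B_{a-1}\}.\tag{1}$$
A *prefix* is a set $B_1\cup\dots\cup B_a$.

**Neighborhoods.** We use the following frame scaling theorem [10, 15]. Suppose $n$ vectors span an $m$-dimensional space and every subset $T$ has rank at least $|T|m/n$. Then they can be rescaled by positive numbers so that the orthogonal projection onto their row space has all diagonal entries within any prescribed $\eta>0$ of $m/n$. Such a scaling can be found deterministically in strongly polynomial time, with polynomial dependence on $\log(1/\eta)$.

For each slice $B_a$, this gives a projection $P$ onto a coordinatewise rescaling of $V_a$, with
$$(1-\gamma)/w_a\le P_{jj}\le2/w_a.\tag{2}$$
For $i\in B_a$, set $f_i(j)=P_{ij}^2/P_{ii}$. The *neighborhoods* of $Y$ are the nonempty sets $\{j:f_i(j)>t\}$, over all slices, all $i$ and all $t\ge0$. There are at most $N^2$ of them.

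**Test.** A set $G$ of points *passes* if $R=\operatorname{trim}_{d/D}(X_{\cdot,G})$ has at least $D$ rows. Its *certified part* is then $\operatorname{core}(X_{R,G})$.

**Candidates.** A *window* is a set of $m_0=\lceil2dM/D\rceil$ cyclically consecutive rows of $X$. Given a set $U$ of points, proceed as follows, skipping any branch whose matrix is empty or has a zero column.

1. Let $R_0=\operatorname{trim}_{K/D_k}(\Phi_{\cdot,U})$, and let $U'$ be the first slice of $\Phi_{R_0,U}$.
2. For each $K'=1,\dots,K$, let $R_1=\operatorname{trim}_{K'/D_k}(\Phi_{R_0,U'})$. Put all neighborhoods of $\Phi_{R_1,U'}$ in a family $\mathcal B_1$.
3. For each window $E$ and each $j<3k$, let $\mathcal B_{j+1}$ consist of the neighborhoods of $X_{E,B}$, for $B\in\mathcal B_j$. The candidates are the sets $\operatorname{core}(X_{E,B'})$, where $B'$ is a prefix of $X_{E,B}$ and $B\in\mathcal B_1\cup\dots\cup\mathcal B_{3k}$.

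**Algorithm.** Put
$$N_0=\left\lceil\frac{2^{k+1}K}{\gamma}\Big(\frac{8d}{\gamma^2}\Big)^{3k-1}\frac{7d}{\gamma}\right\rceil.\tag{3}$$
While at least $N_0$ points remain, take $N_0$ of them as $U$. Find a candidate with at least $3d$ points that passes, store its certified part, and remove that part from the data. At the end, join two stored sets whenever their union passes.

## 3 Main Results

### 3.1 Deterministic model

**Theorem 1.** Suppose the subspaces are $k$-independent, the true data are in general position, and
$$D_1\le D-d-1.$$
Then the algorithm returns a correct partial clustering with fewer than $N_0\le2^{O(k^2)}Ld^{4k}$ unlabeled points. For fixed $k$, it runs in deterministic polynomial time on rational input, and uses polynomially many arithmetic operations on real input. Moreover:

1. If $k=1$ and $D_1\le0.49D$, then $N_0$ can be replaced by $O(Ld^2)$.
2. If $d(D_1+1)\le M$ and every cluster has at least $N_0$ points, a further polynomial-time step labels every point correctly.

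Part 2 gives exact clustering at a tolerance of order $D/d$ without metric assumptions. The next theorem reduces the number of points.

**Theorem 2.** For all $\delta,\zeta\in(0,1)$ there are $c,c'>0$ with the following property. Suppose $X$ is rational, the subspaces are independent, the true data are in general position, and every cluster has exactly $n\ge c'd^{1+\delta}$ points. If $D_1\le cD$, a randomized polynomial-time algorithm always returns a correct partial clustering. With probability at least $1/2$, it leaves at most $\zeta N$ points unlabeled.

The number of unlabeled points is observable, so repetition amplifies this probability.

The tolerance in Theorem 1 is optimal for its class of instances.

**Theorem 3.** Let $Ld\le D$ and $D_1=D-d$, and let $N$ be a multiple of $L^2$. There are two instances with the same rational matrix $X$, each having independent subspaces and true data in general position, such that any partial clustering correct for both labels at most $N/L$ points.

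### 3.2 Random model

In the fully random model, the subspaces are independent uniform draws, and the points are independent and uniform on their unit spheres.

**Theorem 4.** In the fully random model, suppose
$$L\le\binom{\lfloor D/d\rfloor+k-1}{k}.$$
Then, almost surely, the subspaces are $k$-independent and the true data are in general position. Hence Theorem 1 applies to every choice of at most $D-d-1$ irrelevant features.

For example, if $D\ge d^{1.1}$ and $L$ is bounded by a fixed polynomial in $d$, a constant $k$ suffices for large $d$.

## 4 Basic Lemmas

We record one property each of trimming, cores and neighborhoods.

**Lemma 1.** The set $R=\operatorname{trim}_\lambda(Y)$ satisfies $\operatorname{rank}Y_{R,\cdot}\le\lambda|R|$. Suppose a row set $F$ has rank $r\le\lambda|F|$, and every $F'\subseteq F$ has rank at least $r|F'|/|F|$. Then $F\subseteq R$.

*Proof.* Let $h$ be the function minimized. The first claim is $h(R)\le h(\emptyset)=0$. By submodularity,
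$$h(R\cup F)-h(R)\le h(F)-h(R\cap F)\le(r/|F|-\lambda)\,|F\setminus R|\le0.$$
Thus $R\cup F$ is also a minimizer, and so it equals $R$. ∎

By (G2) and (G3), the condition on subsets holds for $F=A$ in $X$ and for $F=A_k$ in $\Phi$, on every set of columns.

**Lemma 2.** Suppose $G$ has at most $d$ points outside a cluster $C$. Let $R$ satisfy $\operatorname{rank}X_{R\cap A,G}=\operatorname{rank}X_{A,G}$, which by (G2) is automatic if $|R\cap A|\ge2d$. Then $\operatorname{core}(X_{R,G})\subseteq C$. In particular,
$$\operatorname{rank}X_{R,G}=\operatorname{rank}X_{R,G\cap C}+|G\setminus C|.$$

*Proof.* A column dependency of $X_{R,G}$ is a dependency of $X_{R\cap A,G}$. By equality of ranks, it is also one of $X_{A,G}$. The true parts of $G\cap C$ are spanned by at most $d$ of them. By (G1), these and the points of $G\setminus C$ are independent. So the coefficients on $G\setminus C$ vanish. ∎

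**Lemma 3.** In a slice of density $w$, suppose $f_i(C):=\sum_{j\in C}f_i(j)\ge p>\gamma$. Then some neighborhood has at least $\gamma w/2$ points and purity at least $p-\gamma$ for $C$.

*Proof.* Since $P$ is a projection, $f_i$ is a probability vector, and $f_i(j)\le P_{jj}\le2/w$. The sets $T_t=\{j:f_i(j)>t\}$ therefore satisfy
$$\int_0^{2/w}|T_t|\,dt=1,\qquad\int_0^{2/w}|T_t\cap C|\,dt\ge p.$$
Values of $t$ with $|T_t|<\gamma w/2$ contribute at most $\gamma$ to the second integral. Some other $t$ must have $|T_t\cap C|\ge(p-\gamma)|T_t|$. ∎

## 5 Proof of Theorem 1

Throughout this section, $D_1\le D-d-1$, so $M<2D$.

### 5.1 Construction of the certificate

**Lemma 4.**

1. Every pure set passes.
2. If $G$ passes and $|G|\ge3d$, its certified part is pure and has more than $|G|-2d$ points.
3. Two pure sets, each with at least $d$ points, lie in the same cluster if and only if their union passes.

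*Proof.* A pure set has true rank at most $d$. Lemma 1 gives $A\subseteq R$, which proves the first claim.

Suppose $G$ passes with row set $R$. Since $D\le|R|<2D$, Lemma 1 gives $\operatorname{rank}X_{R,G}\le d|R|/D<2d$. Also,
$$|R\cap A|\ge|R|-D_1>|R|-D+d\ge d|R|/D.\tag{4}$$
Thus the rank of $X_{R\cap A,G}$ is less than its number of rows. By (G2),
$$\operatorname{rank}X_{A,G}=\operatorname{rank}X_{R\cap A,G}<2d.\tag{5}$$

If $|G|\ge3d$, then (G1) and (5) force some cluster $C$ to contain more than $d$ points of $G$. They then force $|G\setminus C|<d$. By Lemma 2 the certified part lies in $C$, and it omits fewer than $2d$ points.

Finally, two sets of at least $d$ points from different clusters have a union of true rank $2d$. By (5), that union cannot pass. ∎

The output is therefore correct. It remains to show that every set $U$ of $N_0$ points has a pure candidate with at least $3d$ points.

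### 5.2 The first neighborhood

**Lemma 5.** Some $B\in\mathcal B_1$ has at least $\gamma|U|/(2^{k+1}K)$ points and purity at least $(D/M)^k-\gamma$ for some cluster.

*Proof.* The true rows of $\Phi$ have rank at most $K$. By Lemma 1, $A_k\subseteq R_0$ and $\operatorname{rank}\Phi_{R_0,U}\le2^kK$. Hence the first slice $U'$ has density
$$w\ge|U|/(2^kK).$$

Let $W$ be the row space of $\Phi_{A_k,U'}$, and consider the choice $K'=\dim W$. Let $V$ be the row space of $\Phi_{R_1,U'}$. Lemma 1 gives
$$W\subseteq V,\qquad\dim W/\dim V\ge D_k/M_k\ge(D/M)^k.\tag{6}$$

*Bounding the densities.* Let $T\subseteq U'$. The vectors in the row space of $\Phi_{R_0,U'}$ that are supported on $T$ form a space of dimension
$$\operatorname{rank}\Phi_{R_0,U'}-\operatorname{rank}\Phi_{R_0,U'\setminus T}\le|T|/w.$$
The same bound holds in the smaller space $V$. Take $T$ to be the last slice of $\Phi_{R_1,U'}$. By (1), its density is at least $w$. So all slices of this matrix have density at least $w$.

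*Bounding the purity.* By $k$-independence, $W$ is a direct sum of spaces supported on the individual clusters. Define $W_a$ from $W$ by (1), using the slices of $\Phi_{R_1,U'}$. Then $W_a\subseteq V_a$, and $W_a$ is again a direct sum over clusters. Moreover, $\sum_a\dim W_a=\dim W$ and $\sum_a\dim V_a=\dim V$. By (6), some slice has $\dim W_a\ge(D/M)^km_a$.

Let $P$ be the projection for this slice, and let $Q$ project onto $W_a$ after the same rescaling. Rescaling preserves supports, so $Q$ is block diagonal over the clusters. Since $P\succeq Q$,
$$\sum_l\sum_{i\in C_l\cap B_a}P_{ii}f_i(C_l)=\sum_l\|P_{C_l,C_l}\|_F^2\ge\sum_l\|Q_{C_l,C_l}\|_F^2=\dim W_a.$$
As $\sum_iP_{ii}=m_a$, some $i$ and $l$ satisfy $f_i(C_l)\ge(D/M)^k$. Lemma 3 finishes the proof. ∎

### 5.3 Raising the purity

A window contains $m_0D/M\ge2d$ true rows on average. Fix a window $E$ with at least $2d$ true rows. By (G1) and (G2), $X_{E,\cdot}$ has no zero column. Put
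$$\beta=1-d/m_0\le3/4.$$

**Lemma 6.** Let $B$ have purity $p\ge10\gamma$ for a cluster $C$. At least one of the following holds.

- **(a)** Some prefix of $X_{E,B}$ has at least $\gamma|B|$ points, fewer than $d$ of which lie outside $C$.
- **(b)** We have $p-2\gamma\le\beta$, and some neighborhood of $X_{E,B}$ has at least $\gamma^2|B|/(8d)$ points and purity at least $(p-2\gamma)/\beta-2\gamma$ for $C$.

*Proof.* Let $B_a$ be the slices of $X_{E,B}$. Put $c_a=|B_a\cap C|$, and let $r_a$ be the rank of $B_a\cap C$ in the quotient belonging to $B_a$. Let $a_0\ge0$ be the last index whose prefix has fewer than $d$ points outside $C$. Assume that (a) fails, so this prefix has fewer than $\gamma|B|$ points.

Let $b>a_0$. The rank of the points of $C$ in the $b$-th prefix is at least $\sum_{a\le b}r_a$. By Lemma 2, adding $d$ points from outside $C$ increases that rank by $d$. The rank of the whole prefix is at most $m_0$, so
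$$\sum_{a\le b}r_a\le\sum_{a\le b}m_a-d\le\beta\sum_{a\le b}m_a.\tag{7}$$

Let $I=\{a>a_0:w_a\ge\gamma|B|/m_0\}$. Slices below this density contain at most $\gamma|B|$ points in total. Therefore
$$\sum_{a\in I}c_a\ge(p-2\gamma)|B|.\tag{8}$$
In particular, $I$ is a nonempty interval starting at $a_0+1$.

Set $v_a=w_{a_0+1}$ for $a\le a_0$, set $v_a=w_a$ on $I$, and set $v_a=0$ afterwards. Multiply (7) by $v_b-v_{b+1}\ge0$ and sum over $b>a_0$. This gives
$$\sum_{a\in I}w_ar_a\le\sum_av_ar_a\le\beta\sum_av_am_a\le\beta|B|.\tag{9}$$
By (8) and (9), some $a\in I$ with $c_a>0$ satisfies
$$\frac{p-2\gamma}{\beta}\le\frac{c_a}{w_ar_a}\le1,$$
where the last inequality is the rank bound for subsets of a slice.

In this slice, $P_{C,C}$ has rank $r_a$. Thus
$$\sum_{i\in C\cap B_a}P_{ii}f_i(C)=\|P_{C,C}\|_F^2\ge(\operatorname{tr}P_{C,C})^2/r_a.$$
By (2), some $i$ has
$$f_i(C)\ge\frac{\operatorname{tr}P_{C,C}}{r_a}\ge(1-\gamma)\frac{c_a}{w_ar_a}\ge\frac{p-2\gamma}{\beta}-\gamma.$$
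Lemma 3, with $w_a\ge\gamma|B|/(4d)$, gives (b). ∎

### 5.4 The number of unlabeled points

Start with the set from Lemma 5, whose purity is at least $0.999\cdot2^{-k}=999\gamma$. Apply Lemma 6 repeatedly. Each use of (b) changes the purity $p$ to at least
$$\tfrac43p-\tfrac{14}3\gamma\ge1.32p.$$
After $3k-1$ uses, the purity would be at least
$$0.999\cdot2^{-k}\cdot1.32^{3k-1}>0.87>\beta+2\gamma,$$
which excludes (b). So (a) holds for a set in one of $\mathcal B_1,\dots,\mathcal B_{3k}$.

By (3), the resulting prefix has at least $7d$ points. Its core is pure by Lemma 2, and it has at least $7d-m_0\ge3d$ points. This candidate passes.

By Lemma 4, every iteration stores a pure set with more than $d$ points, and the final joins are correct. Fewer than $N_0$ points remain. Each iteration examines at most $KM\,N^{O(k)}$ candidates, which gives the running time.

For part 1, let $k=1$ and $D_1\le0.49D$. Then $m_0\le3d$, so $\beta\le2/3$. The first neighborhood has purity at least $1/1.49-\gamma>2/3+2\gamma$. Hence (a) holds immediately, and $N_0=\lceil28Kd/\gamma^2\rceil$ suffices.

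### 5.5 Labeling every point

For part 2, every cluster is represented in the output. Choose a set $T$ of $d$ labeled points from one cluster, and let $j$ be unlabeled. We use the block decoding method of Berman and Karpinski [2].

Take $D_1+1$ disjoint blocks of $d$ rows. For each block $R$ with $X_{R,T}$ invertible, solve $X_{R,T}z=X_{R,j}$. Assign $j$ to the cluster if one of these solutions satisfies $X_{\cdot,T}z=X_{\cdot,j}$ in at least $D$ rows.

Some block contains only true rows, so a point of the cluster is accepted. Conversely, an accepted solution holds in at least $D-D_1\ge d+1$ true rows. By (G2), $T\cup\{j\}$ has true rank $d$. By (G1), $j$ belongs to the cluster. ∎

## 6 Proof of Theorem 2

Here $k=1$ and $K=Ld$. Put
$$\varepsilon=D_1/D,\quad\rho=n/d,\quad J=\lfloor1/\delta\rfloor+2,\quad\theta=\frac{\zeta}{J+3},\quad\lambda=\frac{48}{\theta\rho}.$$
We take $c<1/3$. Then $D_1\le D-d-1$, so Lemma 4 applies. The algorithm merges points into larger, nearly pure groups, and then certifies them.

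Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto the span of the rows in $\operatorname{trim}_{K/D}(X)$. By Lemma 1 and independence,
$$\Pi=\Pi_0+\Pi_1,\tag{10}$$
where $\Pi_0$ projects onto the true row space and is block diagonal over clusters, and $\Pi_1$ is a projection of rank at most $\varepsilon K$.

Let $q\ge2$ be a common denominator of the entries of $\Pi$, of polynomial bit length, and put $\Lambda=q^N$. A nonsingular principal submatrix of $\Pi$ has determinant at least $1/\Lambda$ and eigenvalues at most one. Its least eigenvalue is therefore at least $1/\Lambda$.

A *pool* is a family of disjoint groups of a common size $s\le d$, whose union $U$ has at least $\theta N$ points. For the analysis only, each group $g$ carries a cluster label $\ell(g)$. Let $e_g$ count its *misplaced* points, those outside $C_{\ell(g)}$, and put $e=\sum_ge_g$. In Sections 6.2–6.4 we assume $e\le\theta N/8$.

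### 6.1 Scaling the groups

We maintain a matrix $H$, block diagonal over groups, starting from $H=\Lambda I$. Set
$$\Gamma=H^T\Pi_{U,U}H,\qquad P=\Gamma(I+\Gamma)^{-1}.$$
While a diagonal block $P_{gg}$ has an eigenvalue above $2\lambda$, choose a unit vector $v$ supported on $g$ with $v^TPv\ge\lambda$. Replace $H$ by $H(I-vv^T/2)$. The slack allows $v$ to be proportional to a rational vector of polynomial size.

Write $Z=\Pi_{\cdot,U}H$, so $\Gamma=Z^TZ$. A step subtracts $\frac34Zvv^TZ^T$ from $ZZ^T$. It therefore multiplies $\det(I+\Gamma)$ by
$$1-\tfrac34v^TPv\le1-3\lambda/4.$$
This determinant starts at most $(1+\Lambda^2)^{2K}\le\Lambda^{6K}$ and never falls below one. So there are at most $8K\ln\Lambda/\lambda$ steps, a polynomial number.

Each step halves $\det H$, and no singular value of $H$ exceeds $\Lambda$. At termination, $P_{gg}\preceq2\lambda I$ for all $g$, and
$$\#\{\text{singular values of }H\text{ below }\sqrt\Lambda\}\le12K/\lambda=\theta N/4.\tag{11}$$

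Define the affinities $\omega_{gh}=\|P_{gh}\|_F^2$, their row sums $\omega_g=\sum_h\omega_{gh}$, and their total $\omega=\|P\|_F^2$. Since $0\preceq P\preceq I$,
$$\omega_g\le\operatorname{tr}P_{gg}\le2\lambda s,\qquad\omega_{gh}\le4\lambda^2s.\tag{12}$$

### 6.2 The lower bound on the total affinity

Let $F_g$ be the space of vectors $u$ with two properties: $u$ lies in the span of the right singular vectors of $H_{gg}$ with singular value at least $\sqrt\Lambda$, and $H_{gg}u$ vanishes on the misplaced points of $g$. By (11),
$$\sum_g\dim F_g\ge3\theta N/4-e.$$
Discard the groups with $e_g>s/2$. As $\dim F_g\le s-e_g$, this loses at most $e$ dimensions and leaves at least $\theta N/2$.

At most $2n/s$ remaining groups have any given label. For each label, keep the $\lfloor d/s\rfloor$ groups with the largest $\dim F_g$, or all of them if there are fewer. This retains at least a fraction $d/(4n)$ of the dimensions. The direct sum $F$ of the retained spaces thus has dimension at least $\theta K/8$.

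For $u\in F$, the vector $Hu$ is supported on a set with at most $d$ points from each cluster. Their true parts are independent, so the corresponding principal submatrix of $\Pi$ is nonsingular. Hence
$$u^T\Gamma u\ge\|Hu\|^2/\Lambda\ge\|u\|^2.$$
So $P$ has at least $\theta K/8$ eigenvalues that are at least $1/2$, and
$$\omega\ge\theta K/32.\tag{13}$$

### 6.3 The upper bound on the wrong affinity

We claim that
$$\sum_{\ell(g)\ne\ell(h)}\omega_{gh}\le8\lambda e+2\varepsilon K.\tag{14}$$

Multiplying $H$ on the right by a block diagonal orthogonal matrix preserves the affinities. We may therefore assume that all but $e_g$ columns of each block vanish on its misplaced points. Let $T$ index these columns. Each of the other $e$ indices has $\sum_jP_{ij}^2\le P_{ii}\le2\lambda$. So entries outside $T\times T$ contribute at most $4\lambda e$.

Write $\psi(Y)=I-(I+Y)^{-1}$, and put $P'=\psi(\Gamma_{T,T})$. The Schur complement formula gives $P_{T,T}\preceq P'$, and eigenvalue interlacing gives $\operatorname{tr}P'\le\operatorname{tr}P$. Thus
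$$\|P'-P_{T,T}\|_F^2\le\operatorname{tr}(P'-P_{T,T})\le2\lambda e.$$

By (10), $\Gamma_{T,T}=\Gamma_0+\Gamma_1$ with both terms positive semidefinite. Here $\Gamma_0$ is block diagonal over labels and $\operatorname{rank}\Gamma_1\le\varepsilon K$. The matrix $P'-\psi(\Gamma_0)$ then has rank at most $\varepsilon K$ and operator norm at most one. It follows that
$$\|P_{T,T}-\psi(\Gamma_0)\|_F^2\le4\lambda e+2\varepsilon K.$$
Since $\psi(\Gamma_0)$ vanishes between different labels, (14) follows.

### 6.4 Merging groups

Call $g$ *active* if $\omega_g\ge\theta s/(64\rho)$. There are at most $N/s$ groups, so by (13) the active ones carry at least half of $\omega$. For an active group, (12) gives
$$\omega_{gh}/\omega_g\le6\cdot10^5/(\theta^3\rho).$$

Let $b\le\theta^3\rho/(1.2\cdot10^6)$. Draw an active $g$ with probability proportional to $\omega_g$. Then draw $b$ groups $h$ without replacement, with probabilities proportional to $\omega_{gh}$. Their union is a new group, which in the analysis receives the label $\ell(g)$.

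Earlier draws remove at most half of the weight $\omega_g$. So at each draw, a given pair $(g,h)$ has probability at most $4\omega_{gh}/\omega$. By (12)–(14), the expected number of misplaced points contributed by one draw is at most
$$\frac4\omega\Big(s\sum_{\ell(g)\ne\ell(h)}\omega_{gh}+\sum_h\omega_he_h\Big)\le\frac{4s}{\omega}(10\lambda e+2\varepsilon K)\le\frac{10^5s}{\theta^2}\Big(\frac eN+\varepsilon\Big).\tag{15}$$

A *round* repeats the scaling and the draw, each time removing the used groups from the pool. It stops when fewer than $\theta N$ points remain, and discards them. If a draw is impossible, the algorithm returns the empty clustering. This cannot happen when $e\le\theta N/8$.

Let $e^{(j)}$ be the number of misplaced points after round $j$. Within a round, the count in the pool only decreases. So (15) gives
$$\mathbb E[e^{(j+1)}\mid\text{earlier rounds}]\le10^5\theta^{-2}(e^{(j)}+\varepsilon N)\quad\text{if }e^{(j)}\le\theta N/8.\tag{16}$$

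### 6.5 The number of irrelevant features

Start with singletons, so $e^{(0)}=0$. Run rounds with $b=\min\{\lceil2d^\delta\rceil,\lfloor d/s\rfloor\}$ until $s>d/2$. Then run a last round with $b=\lceil6/\theta\rceil$. These values of $b$ are allowed if $c'$ is large enough. There are at most $J$ rounds, and the final group size lies in $[3d/\theta,7d/\theta]$.

Apply Markov's inequality to (16) in each round, with failure probability $1/(2J)$. If
$$\varepsilon\le c:=\frac{\theta^2}{14}\big(4\cdot10^5J\theta^{-2}\big)^{-J},$$
then with probability at least $1/2$ every $e^{(j)}$ is at most $\theta^2N/14$. In that event, final groups with more than $d/2$ misplaced points contain at most $\theta N$ points in total.

For every final group $G$, compute $R=\operatorname{trim}_{3d/(2D)}(X_{\cdot,G})$ and $G'=\operatorname{core}(X_{R,G})$. If $|G'|\ge3d$ and $G'$ passes, store its certified part. Join stored sets as before. By Lemma 4, the result is always correct.

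If $G$ has at most $d/2$ misplaced points, its true rank is at most $3d/2$. Lemma 1 gives $A\subseteq R$ and $\operatorname{rank}X_{R,G}<2d$. By Lemma 2, $G'$ is pure, and it has at least $3d$ points. So it passes, and fewer than $4d$ points of $G$ are lost altogether.

The rounds, the bad groups and the cores thus lose at most $(J+1+4/3)\theta N\le\zeta N$ points. ∎

## 7 Proof of Theorems 3 and 4

### 7.1 General position is generic

**Lemma 7.** On subspaces that meet pairwise only at zero, almost every choice of points satisfies (G1). For any true data matrix $Y$, almost every $g\in\mathbb R^{D\times D}$ makes $gY$ satisfy (G2) and (G3).

*Proof.* Rado's theorem [16] states that one can choose independent vectors, one from each subspace in a list, if every sublist spans a space of dimension at least its length. Consider a list as in (G1). A sublist involving one subspace has length at most $d$. A sublist involving several spans dimension at least $2d$. So an independent choice exists, and almost every choice is independent.

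Invertible $g$ preserve the ranks on the right of (G2) and (G3). For fixed $R$ and $B$, each condition asks that some minor, a polynomial in $g$, be nonzero. It suffices to exhibit one complex $g$ for which this holds. For (G2), map a basis of the column span to coordinate vectors, using coordinates in $R$ first.

For (G3), normalize the monomials so that unitary matrices act unitarily on $\operatorname{Sym}^k(\mathbb C^D)$. This representation $\pi$ is irreducible. Let $Q$ project onto the span of the lifted columns in $B$, and let $r$ be its rank. For a Haar-distributed unitary $g$, Schur's lemma gives
$$\mathbb E\,[\pi(g)Q\pi(g)^*]=(r/D_k)I.$$
So for some $g$, the principal submatrix on $R$ has trace at least $|R|r/D_k$. Its eigenvalues are at most one, so its rank is at least this large. That rank equals the rank of the lifted data on rows $R$ and columns $B$. ∎

### 7.2 The random model

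Put $q=\lfloor D/d\rfloor$. The $k$-th powers span $\operatorname{Sym}^k(\mathbb R^q)$. Under the bound on $L$, we can thus choose $a_1,\dots,a_L\in\mathbb R^q$ with independent $k$-th powers. The subspaces $a_l\otimes\mathbb R^d\subseteq\mathbb R^{qd}\subseteq\mathbb R^D$ are then $k$-independent. This property is the nonvanishing of a minor in the basis vectors, so it holds almost surely for random subspaces.

Condition (G1) follows from Lemma 7. Conditions (G2) and (G3) depend only on the lines spanned by the points. Any invertible $g$ maps the law of the subspaces and these lines to a law with the same null sets. Lemma 7 and Fubini's theorem therefore give (G2) and (G3) almost surely. This proves Theorem 4. ∎

### 7.3 One more irrelevant feature

Choose two partitions with $|C_l\cap C'_{l'}|=N/L^2$ for all $l,l'$. Take independent Gaussian vectors $y_i\in\mathbb R^d$ and Gaussian matrices $F_l,F'_l\in\mathbb R^{(D-d)\times d}$. For $i\in C_l\cap C'_{l'}$, let
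$$X_{\cdot,i}=\begin{pmatrix}y_i\\F_ly_i\\F'_{l'}y_i\end{pmatrix}.$$
Regarding the first two blocks as true gives an instance with clusters $C_l$. Regarding the first and third as true gives one with clusters $C'_l$. Both have $D-d$ irrelevant features.

In each instance, the law of the subspaces and lines is absolutely continuous with respect to the fully random model. By Theorem 4, both almost surely have independent subspaces and are in general position. These properties depend only on ranks of matrices that are polynomial in the parameters, so rational parameters can be chosen.

A set that is pure for both partitions lies in one cell $C_l\cap C'_{l'}$. A correct partial clustering has at most $L$ sets. It therefore labels at most $N/L$ points, which proves Theorem 3. ∎

## 8 Conclusion and Future Work

For $k$-independent subspaces with fixed $k$ and data in general position, almost exact clustering is possible in polynomial time up to the limit of identifiability, $D_1=D-d-1$. The algorithms rely on exact ranks, their constants are large, and we make no claim about noisy data.

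Two questions remain. The first is whether nearly linear cluster sizes suffice at the optimal tolerance. The second is whether the last points can be labeled efficiently when $D_1$ is proportional to $D$. If the irrelevant features extend each subspace linearly on all points but one, labeling that point means deciding which of $L$ real linear codes has a codeword agreeing with it in $D$ positions. We know no polynomial-time algorithm for this problem under general position alone, and we do not prove it hard.
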